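# On necessary and sufficient conditions for asymptotic normality of the empirical distribution of a stationary Markov process

Claude

*Autonomous unpublished manuscript*

We consider a measurable stationary Markov process on an arbitrary state space, without assuming irreducibility or reversibility. We prove that the time averages of all bounded functions satisfy the central limit theorem if and only if the sets of probability at least 1/2 have uniformly bounded stationary mean hitting times. The same condition is equivalent to the boundedness of the integrated covariances of indicators, and to the functional central limit theorem for the empirical distribution function of every $\mathbb R^d$-valued observable. The largest normalized variance of an occupation frequency and the largest of these mean hitting times agree up to universal constants. If the Markov process is strongly mixing, at any rate, or merely has no almost invariant sets, we also show that the centred time average of a single integrable function has a normal limit, possibly degenerate, as soon as it is of order $T^{-1/2}$ in probability.

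Keywords: central limit theorem; empirical distribution function; hitting time; Markov process; strong ergodicity; strong mixing; weak convergence

## 1. Introduction

Let $X=\{X_t,\ t\ge0\}$ be a stationary process with marginal law $\mu$, and put

$$\hat\mu_T(f):=\frac1T\int_0^Tf(X_t)\,dt,\qquad \hat G_T(f):=\sqrt T\{\hat\mu_T(f)-\mu(f)\}.$$

For a real-valued process, indicators of half-lines give the empirical distribution function. Dehay (2005) computed its asymptotic covariance under a condition, called (CL\*), which involves only the two-dimensional laws of $X$. For asymptotic normality he assumed that the strong-mixing coefficient $\alpha(\cdot)$ is integrable. For the functional limit theorem he assumed $\alpha(t)=O(t^{-\gamma})$ with $\gamma>1$, as Rio (2000) had done for sequences. A recent preprint (arXiv:2612.26461) treats empirical processes of strongly mixing sequences under summability conditions.

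For general stationary processes, conditions on two-dimensional laws cannot suffice: the central limit theorem may fail for a pairwise independent, absolutely regular sequence (Bradley 1989). Many of the motivating examples are Markov processes, however. For these one can ask for the exact condition under which the empirical distribution is asymptotically normal.

The answer is known for Harris ergodic chains. The central limit theorem holds for all bounded functions exactly when the chain is ergodic of degree two (Cogburn 1972; Chen 1999). For a single $f\in L^2(\mu)$, it holds exactly when the normalized sums are bounded in probability (Chen 1999; see Jones 2004, Theorem 4). Levental (1988) proved uniform limit theorems. This theory requires irreducibility, which is not available when the transition probabilities are singular with respect to $\mu$, as is common in infinite dimensions.

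Less is known without irreducibility. A bounded normalized variance suffices for ergodic reversible processes (Kipnis and Varadhan 1986). From the same variance bound, Peligrad (2020) obtained a central limit theorem with random centring for totally ergodic chains. Peligrad (2022) removed the random centring when the two-sided tail $\sigma$-field is trivial.

Our main result applies to every measurable stationary Markov process. Let $\tau_A$ be the time at which $X$ begins to occupy the set $A$, and let

$$H:=\sup\{\mathrm E\,\tau_A:\ \mu(A)\ge1/2\}.$$

We show that $H<\infty$ is necessary and sufficient for each of the following properties:

- $\hat G_T(A)$ is bounded in probability for every set $A$;
- $\hat G_T(f)$ is asymptotically normal for every bounded $f$;
- the empirical process of every $\mathbb R^d$-valued function of $X$ converges weakly.

In particular, for a Markov process, (CL\*) alone implies both limit theorems. We also extend Chen's criterion for a single function to all strongly mixing Markov processes, with no mixing rate and no second moment.

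The proofs replace regeneration by returns to a set on which the process has a spectral gap. The existence of such sets is an idea from the theory of group actions (Boutonnet *et al.* 2017), and our construction follows the maximal-set argument of Li *et al.* (2023). The main new step is to show that boundedness in probability forces the integral over one return cycle to be square integrable.

Section 2 sets out the hypotheses. In Section 3 we compare variances with hitting times. Section 4 contains the central limit theorems. The functional limit theorem and the discrete-time results are stated in Section 5, and the former is proved in Section 6.

## 2. Background and hypotheses

Throughout, $X$ is a stationary Markov process with values in a measurable space $(E,\mathcal E)$. It is defined on a complete probability space and is jointly measurable in $(t,\omega)$. All sets and functions are measurable, and sets are identified with their indicators. Norms and the scalar product refer to $\mu$ unless otherwise stated. Normal laws may be degenerate. We write $S_t(f):=\int_0^tf(X_s)\,ds$.

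Let $\mathrm E_x$ denote conditional expectation given $X_0=x$; relations between functions of $x$ hold $\mu$-almost everywhere. The operators $P_tf(x):=\mathrm E_xf(X_t)$ form a contraction semigroup on $L^1$ and $L^2$. It is strongly continuous because $X$ is measurable and stationary. Put $R_\lambda:=\int_0^\infty e^{-\lambda t}P_t\,dt$ and $U:=R_1$. The generator $L$ satisfies $LU=U-I$ and $\langle Lw,w\rangle\le0$. Hence

$$P_tU\psi-U\psi=\int_0^tP_s(U\psi-\psi)\,ds\quad(\psi\in L^1),\qquad \|U\psi\|_2^2\le\langle\psi,U\psi\rangle\quad(\psi\in L^2).\tag{2.1}$$

We do not assume the strong Markov property, since we stop $X$ only at points of an independent Poisson process. By conditioning on that process, one sees that at each of its points $X$ has law $\mu$ and the Markov property holds. The Markov property therefore holds at any stopping time with values among these points, and the law of $X$ at such a time is absolutely continuous with respect to $\mu$.

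Let $T_1<T_2<\cdots$ be the points of an independent Poisson process of rate one, and set

$$q(A):=\mathrm P\{X_0\in A,\ X_{T_1}\notin A\}=\tfrac12\|U\mathbb I_A-\mathbb I_A\|_1.$$

From (2.1) and the triangle inequality,

$$\mathrm P\{\mathbb I_A(X_t)\ne\mathbb I_A(X_0)\}=\|P_t\mathbb I_A-\mathbb I_A\|_1\le2(2+t)\,q(A).\tag{2.2}$$

Let $\mu^{(2)}_t$ be the law of $(X_0,X_t)$. Define $m_T:=T^{-1}\int_0^T\mu^{(2)}_t\,dt$ and $\Gamma_T:=T(m_T-\mu\otimes\mu)$. Then

$$\operatorname{var}\hat G_T(A)=\frac2T\int_0^T\Gamma_t(A\times A)\,dt.\tag{2.3}$$

The first three of the following conditions are those of Dehay (2005).

**(AIW)** $m_T$ converges setwise to $\mu\otimes\mu$ on $E\times E$.

**(CL\*)** $\Gamma_T$ converges setwise to a finite signed measure on $E\times E$.

**(SM)** The strong-mixing coefficient $\alpha(t)$ of $X$ tends to $0$.

**(BP)** For every $A\in\mathcal E$, $\hat G_T(A)$ is bounded in probability as $T\to\infty$.

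**(SE)** There is no sequence of sets with $q(A_n)\to0$ and $\mu(A_n)\to a\in(0,1)$.

For group actions, the absence of almost invariant sets expressed by (SE) is called *strong ergodicity*.

*Remark 1.* By (2.3), condition (BP) follows from (CL\*), and also from $\alpha(\cdot)\in L^1[0,\infty)$. Positive Harris recurrent processes satisfy (AIW), because their time-averaged kernels converge in variation.

*Remark 2.* Under (SE) the chain $(X_{T_k})$ has only trivial invariant sets, so it is ergodic. A function fixed by the semigroup is fixed by $U$, and is therefore constant. For $f\in L^1$, the ergodic theorems then give $T^{-1}\int_0^TP_tf\,dt\to\mu(f)$ in $L^1$ and $\hat\mu_T(f)\to\mu(f)$ almost surely.

**Lemma 2.1.** *Each of* (SM), (AIW) *and* (BP) *implies* (SE).

*Proof.* The left-hand side of (2.2) is at least $2\{\mu(A)\mu(A^c)-\alpha(t)\}$, which settles the case of (SM).

Assume (AIW) or (BP). In both cases $\hat\mu_T(B)\to\mu(B)$ in mean for every $B$. Suppose that $q(A_n)\to0$ and $\mu(A_n)\to a\in(0,1)$. For fixed $T$ and $B$, (2.2) gives

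$$\mu(A_n\cap B)=\mathrm E\,\hat\mu_T(A_n\cap B)=\mathrm E\{\mathbb I_{A_n}(X_0)\hat\mu_T(B)\}+o(1).$$

Letting $n$ and then $T$ tend to infinity, we obtain

$$\mu(A_n\cap B)\to a\,\mu(B).\tag{2.4}$$

By (2.4), the indicator of $A_n\times A_n^c$ tends to $a(1-a)$ in the weak-star topology of $L^\infty(\mu\otimes\mu)$. On the other hand, $m_T(A_n\times A_n^c)\to0$ by (2.2). So each $m_T$ is singular with respect to $\mu\otimes\mu$. A single null set then carries $m_1,m_2,\dots$, which contradicts (AIW).

Now assume (BP). The measure algebra is complete for the distance $\mu(A\triangle B)$. It is the union of the closed sets

$$\{A:\ \mathrm P\{|\hat G_T(A)|>k\}\le1/4\ \text{ for all }T>0\},\qquad k\ge1.$$

By Baire's theorem one of them contains a ball, say with centre $B$ and radius $\delta<1/2$. Since $\hat G_T(D)=\hat G_T(B\cup D)-\hat G_T(B\setminus D)$,

$$\mathrm P\{|\hat G_T(D)|>2k\}\le1/2\qquad\text{whenever }\mu(D)<\delta,\ T>0.\tag{2.5}$$

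We have $q(A\cap A')\le q(A)+q(A')$. By (2.4), if $j(n)$ grows fast enough, the sets $A_n\cap A_{j(n)}$ are almost invariant and their measures tend to $a^2$. Repeating this classical device, we may assume that $a<\delta$. Fix $T$ with $a\sqrt T>2k$. By (2.2), $\hat\mu_T(A_n)-\mathbb I_{A_n}(X_0)\to0$ in probability. Thus

$$\liminf_n\mathrm P\{|\hat G_T(A_n)|>2k\}\ge1-a>1/2,$$

contrary to (2.5). □

## 3. Rate of convergence in quadratic mean

Define $\tau_A:=\inf\{t\ge0:\ S_t(A)>0\}$, let $H$ be as in the introduction, and put

$$V:=\sup_{A,T}\operatorname{var}\hat G_T(A),\qquad \Gamma^*:=\sup_{A,B,T}|\Gamma_T(A\times B)|.$$

These quantities may be infinite.

**Theorem 3.1.** *For every measurable stationary Markov process,*

$$V\le2\Gamma^*\le4H\qquad\text{and}\qquad H\le5000\,V.$$

Thus the variances control all the integrated covariances, including their antisymmetric part. Hitting times of large sets from the worst starting point are known to characterize mixing times (Oliveira 2012; Peres and Sousi 2015). Here the process starts from $\mu$. For finite chains and functions normalized in $L^2$, Chatterjee (2023) characterized the convergence of averages by a singular value of the generator.

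*Proof.* The inequality $V\le2\Gamma^*$ follows from (2.3). Fix $\lambda>0$ and set

$$h_A(x):=\mathrm E_x\int_0^{\tau_A}e^{-\lambda t}\,dt,\qquad H_\lambda:=\sup_{\mu(A)\ge1/2}\mu(h_A).$$

Then $H_\lambda\le1/\lambda$, and $H_\lambda\uparrow H$ as $\lambda\downarrow0$.

*Step 1: two stopping inequalities.* For bounded $\psi$ and $M\ge0$,

$$R_\lambda\psi\le0\ \text{ on }D\quad\Longrightarrow\quad R_\lambda\psi(x)\le\mathrm E_x\int_0^{\tau_D}e^{-\lambda t}\psi(X_t)\,dt,\tag{3.1}$$

$$h_A\le M\ \text{ on }D\quad\Longrightarrow\quad h_A\le M+h_D.\tag{3.2}$$

Indeed, let $\tau^{(n)}$ be the first point of an independent Poisson process of rate $n$ at which $X$ is in $D$. The Markov property at $\tau^{(n)}$ gives both inequalities with $\tau^{(n)}$ in place of $\tau_D$. Moreover,

$$\mathrm P\{\tau^{(n)}>t\mid X\}=e^{-nS_t(D)}\to\mathbb I_{\{t\le\tau_D\}}.$$

Dominated convergence gives (3.1) and (3.2).

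*Step 2: the bound on $\Gamma^*$.* Let $p:=\mu(B)$ and $w:=R_\lambda(\mathbb I_B-p)$, and let $m$ be a median of $w$. Then $w-m=R_\lambda(\mathbb I_B-p-\lambda m)$. Since $-p\le\lambda w\le1-p$, we have $|\mathbb I_B-p-\lambda m|\le1$. Apply (3.1) to $w-m$ with $D=\{w\le m\}$, and to $m-w$ with $D=\{w\ge m\}$. Together with $\mu(w)=0$, this yields

$$\mu\{(w-m)_+\}\le H_\lambda,\qquad\mu\{(w-m)_-\}\le H_\lambda,\qquad|m|\le H_\lambda.\tag{3.3}$$

For $0\le\psi\le1$ it follows that $|\langle\psi,w\rangle|=|\langle\psi-\mu(\psi),w-m\rangle|\le H_\lambda$. Now

$$\int_0^Te^{-\lambda t}\operatorname{cov}\{\mathbb I_A(X_0),\mathbb I_B(X_t)\}\,dt=\langle\mathbb I_A,w\rangle-e^{-\lambda T}\langle P_T^*\mathbb I_A,w\rangle,$$

where the adjoint satisfies $0\le P_T^*\mathbb I_A\le1$. Letting $\lambda\to0$ gives $\Gamma^*\le2H$.

*Step 3: exit from a small set.* From now on $V<\infty$. Keep the notation of Step 2 and assume $p\le1/4$. By (2.3),

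$$\langle\mathbb I_B,w\rangle=\frac12\int_0^\infty\lambda^2te^{-\lambda t}\operatorname{var}\hat G_t(B)\,dt\le\frac V2.$$

By (3.3) and Markov's inequality, the set $D:=\{w\ge-5H_\lambda\}\setminus B$ has measure at least $1/2$. Apply (3.1) to $-w-5H_\lambda$. Since $\tau_D\ge\tau_{B^c}$, and $X_t\in B$ for almost every $t<\tau_{B^c}$, we get

$$w(x)+5H_\lambda\ge\mathrm E_x\int_0^{\tau_D}e^{-\lambda t}\{\mathbb I_B(X_t)-p\}\,dt\ge h_{B^c}(x)-p\,h_D(x).$$

Integration over $B$ gives

$$\int_Bh_{B^c}\,d\mu\le V/2+6pH_\lambda.\tag{3.4}$$

*Step 4: reduction to a small set.* Let $\mu(A)\ge1/2$. Chebyshev's inequality gives $\mathrm P\{\tau_A\ge t\}\le4V/t$. If $V=0$, then $H=0$. Otherwise take $t=96V$. By stationarity and the Markov property,

$$\mathrm E\,h_A(X_t)=\mu(h_A)\le t+\mathrm E\{h_A(X_t);\ \tau_A\ge t\}.$$

Hence $\mathrm E\{h_A(X_t);\ \tau_A<t\}\le t$. The set $B:=\{h_A>24t\}$ therefore satisfies

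$$\mu(B)\le\mathrm P\{\tau_A\ge t\}+1/24\le1/12.$$

From (3.2) with $D=B^c$, and from (3.4),

$$\mu(h_A)\le24t+\int_Bh_{B^c}\,d\mu\le2304V+V/2+H_\lambda/2.$$

Take the supremum over $A$. As $H_\lambda$ is finite, we obtain $H_\lambda\le4609V$. It remains to let $\lambda\to0$. □

## 4. Asymptotic normality

### 4.1. Decomposition into cycles

Assume (SE). Fix $\kappa\in(0,1)$ such that $q(A)>2\kappa$ whenever $1/4\le\mu(A)\le3/4$. Let $\Omega'$ be any event with $\mathrm P(\Omega')\ge1-\kappa$. It will be used to handle functions without a second moment. We write $\mu_C:=\mu(\cdot\mid C)$.

**Lemma 4.1.** *There is a set $C$ with $\mu(C)\ge3/4$ such that, for every bounded complex function $\varphi$,*

$$\frac{\kappa^2}4\int_C|\varphi-\mu_C(\varphi)|^2d\mu\le\mathrm E\{|\varphi(X_{T_1})-\varphi(X_0)|^2;\ X_0\in C,\ X_{T_1}\in C,\ \Omega'\}.\tag{4.1}$$

*Proof.* Let $Q(\cdot):=\mathrm P\{(X_0,X_{T_1})\in\cdot\,,\ \Omega'\}$. Consider the sets $B$ such that

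$$\mu(B)\le3/4\qquad\text{and}\qquad Q(B\times B^c)\le\kappa\mu(B).$$

By the choice of $\kappa$, they all have measure less than $1/4$. The family contains the empty set and is closed under increasing countable unions. It therefore has an element $B$ which is maximal up to null sets. Put $C:=B^c$.

If $D\subset C$ and $0<\mu(D)\le\mu(C)/2$, then $\mu(B\cup D)\le3/4$. Maximality gives

$$\kappa\mu(B)+\kappa\mu(D)<Q\{(B\cup D)\times(C\setminus D)\}\le\kappa\mu(B)+Q\{D\times(C\setminus D)\}.$$

So $Q\{D\times(C\setminus D)\}\ge\kappa\mu(D)$.

We conclude by Cheeger's argument, as in Lawler and Sokal (1988). It suffices to treat real $\varphi$. Let $m$ be a $\mu_C$-median of $\varphi$, and let $\psi$ be $(\varphi-m)_+\mathbb I_C$ or $(\varphi-m)_-\mathbb I_C$. Integrating the last inequality over the level sets of $\psi^2$ gives

$$\kappa\|\psi\|_2^2\le\iint_{C\times C}\{\psi(x)^2-\psi(y)^2\}_+\,dQ\le2\|\psi\|_2\Big(\iint_{C\times C}\{\psi(x)-\psi(y)\}^2dQ\Big)^{1/2}.$$

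The last double integral is thus at least $\kappa^2\|\psi\|_2^2/4$. Adding the bounds for the two choices of $\psi$ proves (4.1). □

Let $r_0:=0$, and let $r_1<r_2<\cdots$ be those points $T_j$ at which $X$ is in $C$. They are finite by Remark 2. The $k$th *cycle* is the part of the path on $[r_{k-1},r_k]$. Put

$$Z_k:=X_{r_k},\qquad\xi_k(f):=\int_{r_{k-1}}^{r_k}f(X_t)\,dt,\qquad\mathrm P_C:=\mathrm P(\cdot\mid X_0\in C).$$

The shift by $T_1$ preserves the joint law of $X$ and the Poisson process. By inducing on $\{X_0\in C\}$, we see that the cycles form a stationary sequence under $\mathrm P_C$. Kac's formula, applied to $S_{T_1}(f)$, reads

$$\mu(C)\,\mathrm E_C\,\xi_1(f)=\mu(f)\qquad(f\ge0\ \text{ or }f\in L^1).\tag{4.2}$$

In particular $\mathrm E_Cr_1=1/\mu(C)$. Let $K$ be the transition operator of the chain $(Z_k)$ on $L^2(\mu_C)$.

**Lemma 4.2.** *On centred functions, the norm of $K$ is at most $\rho:=(1-\kappa^2/8)^{1/2}$.*

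*Proof.* By density, it suffices to consider a bounded $\varphi$ on $C$ with $\mu_C(\varphi)=0$. Put $w(x):=\mathrm E_x\varphi(Z_1)$ on $E$, and $\psi:=\varphi\mathbb I_C+w\mathbb I_{C^c}$. Then $w=U\psi$, and $w=K\varphi$ on $C$. By (2.1) and (4.1),

$$\|w\|_2^2\le\langle\psi,U\psi\rangle=\|\psi\|_2^2-\tfrac12\mathrm E\{\psi(X_{T_1})-\psi(X_0)\}^2\le\|\psi\|_2^2-\frac{\kappa^2}8\int_C\varphi^2d\mu.$$

The integrals of $w^2$ and $\psi^2$ over $C^c$ cancel, and the claim follows. □

Under $\mathrm P_C$, functionals separated by $n$ cycles therefore have correlation at most $\rho^n$. In particular the sequence of cycles is ergodic.

We shall also use the following *transfer property*. Under $\mathrm P$, the law of cycles $2,3,\dots$ is absolutely continuous with respect to the $\mathrm P_C$-law of cycles $1,2,\dots$. This holds because the law of $Z_1$ is absolutely continuous with respect to $\mu_C$.

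### 4.2. Central limit theorem for one function

**Lemma 4.3.** *Let $f\in L^1$ satisfy $\mu(f)=0$ and $\mathrm E\{S_{T_1}(f)^2;\Omega'\}<\infty$. If $\hat G_T(f)$ is bounded in probability as $T\to\infty$, then $\mathrm E_C\,\xi_1(f)^2<\infty$.*

*Proof.* We omit $f$ from the notation. Since $\mathrm E|\hat G_T|\le\sqrt T\|f\|_1$, the whole family $\{\hat G_T,\ T>0\}$ is tight. For $\theta>0$, let $\zeta$ be an independent exponential time of rate $\lambda=b\theta^2$. Then

$$\theta S_\zeta=b^{-1/2}(\lambda\zeta)^{1/2}\hat G_\zeta.$$

We can thus fix $b$ so large that $|\mathrm E\,e^{i\theta S_\zeta}|\ge3/4$ for all $\theta$. Define

$$v(x):=\mathrm E_xe^{i\theta S_\zeta}.$$

As $|v|\le1$ and $\mu(C)\ge3/4$, we have $|\mu_C(v)|\ge1/2$.

The Markov property at $r_1$ and the lack of memory of $\zeta$ give

$$|v(x)-\mathrm E_x\{e^{i\theta\xi_1}v(Z_1)\}|\le2\,\mathrm P_x\{\zeta\le r_1\}\le2\lambda\,\mathrm E_xr_1.$$

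Put $D:=v(Z_0)-e^{i\theta\xi_1}v(Z_1)$. Under $\mathrm P_C$ its two terms have the same second absolute moment. Hence, as $\theta\to0$,

$$\mathrm E_C|D|^2=2\operatorname{Re}\mathrm E_C\{\overline{v(Z_0)}\,D\}\le4\lambda\,\mathrm E_Cr_1=O(\theta^2).$$

On the event $\{X_0\in C,\ X_{T_1}\in C\}$ we have $r_1=T_1$, so that

$$|v(X_{T_1})-v(X_0)|\le|D|+\theta|S_{T_1}|.$$

Lemma 4.1 now shows that $\|v-\mu_C(v)\|_{L^2(\mu_C)}=O(\theta)$. Consequently

$$\tfrac12\|e^{i\theta\xi_1}-1\|_{L^2(\mathrm P_C)}\le\|D\|_{L^2(\mathrm P_C)}+2\|v-\mu_C(v)\|_{L^2(\mu_C)}=O(\theta).$$

Divide by $\theta$ and apply Fatou's lemma. □

**Theorem 4.4.** *Assume that the stationary Markov process $X$ satisfies* (SE), *as it does under* (SM) *or* (AIW). *Let $f\in L^1(\mu)$. Then $\hat G_T(f)$ converges in law to a centred normal variable if and only if it is bounded in probability as $T\to\infty$.*

*Proof.* Necessity is clear. For sufficiency, assume that $\mu(f)=0$, and take $\Omega'=\{|S_{T_1}(f)|\le M\}$ with $M$ large. By (4.2) and Lemma 4.3, $\xi_1$ is centred and square integrable under $\mathrm P_C$.

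We use the decomposition of Gordin and Lifšic (1978). Put $\varphi(z):=\mathrm E_z\xi_1$ for $z\in C$. By Lemma 4.2, the series $g:=\sum_{j\ge0}K^j\varphi$ converges in $L^2(\mu_C)$. Under $\mathrm P_C$, the variables

$$d_k:=\xi_k+g(Z_k)-g(Z_{k-1})$$

are stationary ergodic martingale differences, and

$$\mathrm E_Cd_1^2=\mathrm E_C\{\xi_1^2+2\xi_1g(Z_1)\}<\infty.\tag{4.3}$$

For such a sequence, $n^{-1/2}\sum_{k\le n}d_k$ converges in law to $\mathcal N(0,\mathrm E_Cd_1^2)$ (Billingsley 1968, Theorem 23.1). The same convergence holds under every absolutely continuous probability measure (Eagleson 1976).

Let $N_T:=\max\{k:r_k\le T\}$ and write

$$S_T=\xi_1+\sum_{k=2}^{N_T+1}\xi_k-\int_T^{r_{N_T+1}}f(X_t)\,dt.$$

Under $\mathrm P$ the last integral has the law of $\xi_1$, so both boundary terms are $o_{\mathrm P}(\sqrt T)$.

For the middle term we use the transfer property. The ergodic theorem gives $N_T/T\to\mu(C)$. Square integrability gives $\max_{1\le k\le n}|g(Z_k)|=o_{\mathrm P}(\sqrt n)$, so $\xi_k$ may be replaced by $d_k$. Doob's inequality then allows us to replace $N_T$ by $\lfloor\mu(C)T\rfloor$, with an error $o_{\mathrm P}(\sqrt T)$. Thus

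$$\hat G_T(f)\to\mathcal N\big(0,\ \mu(C)\mathrm E_Cd_1^2\big)\qquad\text{in law}.\tag{4.4}$$

□

### 4.3. Central limit theorem for all bounded functions

No mixing or ergodicity hypothesis is made in the next result.

**Theorem 4.5.** *For a measurable stationary Markov process, the following are equivalent.*

(i) *Condition* (BP) *holds.*

(ii) *$\sup_T|\Gamma_T(A\times B)|<\infty$ for all $A,B\in\mathcal E$.*

(iii) *$H<\infty$.*

(iv) *For every bounded $f$ with $\mu(f)=0$, there is $u\in L^1(\mu)$ such that $u-P_tu=\int_0^tP_sf\,ds$ for all $t\ge0$.*

(v) *For every bounded $f$, $\hat G_T(f)$ converges in law to a centred normal variable.*

*In this case the limiting variance in* (v) *is $\sigma^2(f)=\lim_T\operatorname{var}\hat G_T(f)$. For centred $f$ it equals $2\langle f,u\rangle$.*

*Proof.* Theorem 3.1 gives (iii)⇒(ii), and (2.3) gives (ii)⇒(i). The implications (iv)⇒(ii) and (v)⇒(i) are immediate. We show that (i) implies all the other statements.

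By Lemma 2.1, (SE) holds. Construct $C$ with $\Omega'$ equal to the whole probability space. Lemma 4.3 applies to $\mathbb I_C-\mu(C)$, whose integral over the first cycle is $S_{r_1}(C)-\mu(C)r_1$. Given $X$, the variable $S_{r_1}(C)$ is standard exponential. Therefore

$$\mathrm E_Cr_1^2<\infty.\tag{4.5}$$

Let $f$ be bounded and centred. Since $|\xi_1|\le\|f\|_\infty r_1$, the proof of Theorem 4.4 applies and yields (4.4). This proves (v). It also gives

$$\|g\|_{L^2(\mu_C)}\le(1-\rho)^{-1}\|f\|_\infty(\mathrm E_Cr_1^2)^{1/2}.$$

For $x\in E$, put $\bar u(x):=\mathrm E_x\{\|f\|_\infty r_1+|g(Z_1)|\}$. Formula (4.2) and the Markov property at each fixed time $t$, on the event $\{t<r_1\}$, give

$$\mu(\bar u)=\mu(C)\,\mathrm E_C\int_0^{r_1}\bar u(X_t)\,dt\le\mathrm E_C\big[r_1\{\|f\|_\infty r_1+|g(Z_1)|\}\big]\le c\|f\|_\infty,$$

where $c$ does not depend on $f$. Hence $u(x):=\mathrm E_x\{\xi_1+g(Z_1)\}$ is well defined, and $\|u\|_1\le c\|f\|_\infty$.

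On $C$ we have $u=\varphi+Kg=g$. Conditioning at $T_1$ therefore gives $u=U(f+u)$, and (iv) follows from (2.1). Taking $f=\mathbb I_B-\mu(B)$, we obtain

$$|\Gamma_T(A\times B)|=|\langle\mathbb I_A,u-P_Tu\rangle|\le2c.$$

So $\Gamma^*<\infty$, and Theorem 3.1 gives (iii).

It remains to identify the variance. By Remark 2, any solution in (iv) satisfies

$$\operatorname{var}\hat G_T(f)=2\Big\langle f,\ u-\frac1T\int_0^TP_tu\,dt\Big\rangle\to2\langle f,u\rangle.$$

For the solution constructed above, (4.2) and the Markov property give

$$2\langle f,u\rangle=2\mu(C)\,\mathrm E_C\int_0^{r_1}f(X_t)\{S_{r_1}-S_t+g(Z_1)\}\,dt=\mu(C)\,\mathrm E_C\{\xi_1^2+2\xi_1g(Z_1)\}.$$

Fubini's theorem applies because of (4.5). By (4.3), this is the variance in (4.4). □

## 5. Weak convergence

Let $N_{[\,]}(\epsilon,\mathcal F,L^2(\nu))$ be the least number of brackets $\{f:f^-\le f\le f^+\}$, with $\|f^+-f^-\|_{L^2(\nu)}\le\epsilon$, needed to cover a class $\mathcal F$. Weak convergence in $\ell^\infty(\mathcal F)$ is understood as in van der Vaart and Wellner (1996).

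**Theorem 5.1.** *Assume that $H<\infty$. There is a finite measure $\nu$, equivalent to $\mu$, with the following property. For every uniformly bounded class $\mathcal F$ such that*

$$\int_0^1\sqrt{\log N_{[\,]}(\epsilon,\mathcal F,L^2(\nu))}\,d\epsilon<\infty,$$

*$\hat G_T$ converges in law in $\ell^\infty(\mathcal F)$ to a tight centred Gaussian process. Its covariance is $\lim_T\operatorname{cov}\{\hat G_T(f),\hat G_T(f')\}$.*

For independent observations, with $\nu=\mu$, this is the condition of Ossiander (1987). Weighted measures also appear in the theory for absolutely regular sequences (Rio 2000, Chapter 8).

For any $\phi:E\to\mathbb R^d$ and any finite $\nu$, the sets $\{\phi\le x\}$, $x\in\mathbb R^d$, have bracketing numbers $O(\epsilon^{-2d})$. Conversely, convergence for every $\phi=\mathbb I_A$ implies (BP). This gives the following criterion.

**Corollary 5.2.** *The process $\{\hat G_T(\{\phi\le x\}),\ x\in\mathbb R^d\}$ converges in law in $\ell^\infty(\mathbb R^d)$ to a tight Gaussian process, for every $d$ and every $\phi:E\to\mathbb R^d$, if and only if $H<\infty$.*

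For real-valued $X$, write $F(x):=\mathrm P\{X_0\le x\}$, $F_t(x,y):=\mathrm P\{X_0\le x,\ X_t\le y\}$ and $\hat F_T(x):=\hat\mu_T((-\infty,x])$. By Remark 1 we obtain the next statement, in which $F$ need not be continuous.

**Corollary 5.3.** *Let $X$ be a real-valued measurable stationary Markov process satisfying either* (CL\*) *or $\alpha(\cdot)\in L^1[0,\infty)$. Then $\sqrt T(\hat F_T-F)$ converges in law, for the uniform metric, to a centred Gaussian process with covariance*

$$\int_0^\infty\{F_t(x,y)+F_t(y,x)-2F(x)F(y)\}\,dt.$$

Since aperiodicity was never required, discrete time is a special case.

**Corollary 5.4.** *Let $(Y_k)$ be a stationary Markov chain with marginal law $\pi$ on an arbitrary state space.*

(a) *The central limit theorem, with normalization $\sqrt n$, holds for every bounded function if and only if*

$$\sup_{\pi(A)\ge1/2}\mathrm E\min\{k\ge0:\ Y_k\in A\}<\infty.$$

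*The empirical process of every $\mathbb R^d$-valued function of the chain then converges weakly.*

(b) *Suppose that no sequence of sets satisfies $\mathrm P\{Y_0\in A_n,\ Y_1\notin A_n\}\to0$ and $\pi(A_n)\to a\in(0,1)$; this holds if the chain is strongly mixing. For $f\in L^1(\pi)$, the sums $n^{-1/2}\sum_{k<n}\{f(Y_k)-\pi(f)\}$ are then asymptotically normal if and only if they are bounded in probability.*

*Proof.* Let $W$ be uniform on $[0,1)$ and independent of the chain. Then

$$X_t:=\big(Y_{\lfloor t+W\rfloor},\ t+W-\lfloor t+W\rfloor\big)$$

is a measurable stationary Markov process. Up to boundary terms, $S_T(f)$ is a partial sum of $\int_0^1f(Y_k,s)\,ds$.

For a set $A'$ in the enlarged state space, let $a(y)$ be the length of its section at $y$. If $A'$ has measure at least $1/2$, so does $A:=\{a>0\}$. Moreover, $\mathrm E\tau_{A'}$ exceeds the mean hitting time of $A$ by at most $2$. Conversely, the hitting times of $A$ and $A\times[0,1)$ differ by at most $1$, for any $A$. Hence (a) follows from Theorem 4.5 and Corollary 5.2.

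For (b), observe that

$$\mathrm E[a(Y_0)\{1-a(Y_0)\}]+\mathrm E|a(Y_1)-a(Y_0)|\le\int_0^2\mathrm P\{\mathbb I_{A'}(X_t)\ne\mathbb I_{A'}(X_0)\}\,dt.$$

By (2.2), almost invariant sets for $X$ would give almost invariant sets $\{a>1/2\}$ for the chain, with the same limiting measure. So $X$ satisfies (SE), and Theorem 4.4 applies. Finally, strong mixing implies the hypothesis of (b), because $\mathrm P\{Y_0\in A,\ Y_k\notin A\}\le k\,\mathrm P\{Y_0\in A,\ Y_1\notin A\}$. □

*Remark 3.* The condition $H<\infty$ does not imply strong mixing. Let $X_t=X_0+t+\omega N_t$ modulo $1$, with $X_0$ uniform, $\omega$ irrational and $N$ a Poisson process of rate one. The generator multiplies $e^{2\pi ikx}$ by $2\pi ik+e^{2\pi ik\omega}-1$. For $k\ne0$ these numbers stay away from $0$, so Theorem 4.5(iv) holds. Their real parts come arbitrarily close to $0$, so $\alpha(t)$ does not tend to $0$.

*Remark 4.* The following process is neither Harris recurrent nor reversible. Let $Y_{k+1}=(Y_k+\varepsilon_{k+1})/\sqrt2$ in $\mathbb R^{\mathbb N}$, where the $\varepsilon_k$ are independent with the standard Gaussian product law $\pi$. All transition probabilities of this chain are singular with respect to $\pi$. Let $X$ stay at $Y_k$ for a time $l(Y_k)$, with $1\le l\in L^1(\pi)$, and include in the state the time since the last jump. For the stationary version, $H<\infty$ exactly when $l\in L^2(\pi)$.

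For necessity, take $A=\{l\le M\}$ with $M$ large. For sufficiency, let $\mu(A)\ge1/2$, and let $A^\circ$ be the set of $y$ at which the section of $A$ has positive length. By the Cauchy–Schwarz inequality, $\pi(A^\circ)$ is bounded below. The transition operator of $Y$ has norm $2^{-1/2}$ on centred functions, so the operator killed on $A^\circ$ has norm bounded away from $1$. The series in

$$\pi(l)\,\mathrm E\tau_A\le\sum_{k\ge0}\mathrm E_\pi\{l(Y_0)l(Y_k);\ Y_1,\dots,Y_{k-1}\notin A^\circ\}$$

is therefore dominated by a geometric series, uniformly in $A$.

## 6. Proof of Theorem 5.1

Take $C$ as in the proof of Theorem 4.5, and set

$$\nu(A):=\mu(A)+\mathrm E_C\{r_1\,\xi_1(A)\}.$$

This measure is finite by (4.5), and it is equivalent to $\mu$. The Cauchy–Schwarz inequality gives

$$\mathrm E_C\,\xi_1(f)^2\le\nu(f^2).\tag{6.1}$$

Centring preserves the entropy condition, so we assume that $\mu(f)=0$ on $\mathcal F$. The finite-dimensional laws converge by Theorem 4.5 and the Cramér–Wold device. It remains to prove that, for every $\epsilon>0$, there is a finite partition of $\mathcal F$ such that

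$$\limsup_{T\to\infty}\mathrm P^*\Big\{\sup_{f,f'\text{ in the same cell}}|\hat G_T(f)-\hat G_T(f')|>\epsilon\Big\}<\epsilon.\tag{6.2}$$

These two properties imply convergence to a tight limit (van der Vaart and Wellner 1996, Theorems 1.5.4 and 1.5.6). Below, $c$ denotes constants depending only on $\rho$.

*Step 1: a maximal inequality.* We use a perturbation argument in the spirit of Lezaud (1998). Let $\eta_k$ be the value of a functional $\eta$ on the $k$th cycle. Suppose that $\mathrm E_C\eta_1=0$, $|\eta|\le b$ and $\mathrm E_C\eta_1^2\le s^2$. Define

$$K_t\varphi(z):=\mathrm E_z\{e^{t\eta_1}\varphi(Z_1)\},\qquad|t|b\le(1-\rho)/4.$$

Split $L^2(\mu_C)$ into constants and centred functions. We have $|e^{t\eta}-1|\le2|t\eta|$ and $\mathrm E_Ce^{t\eta_1}\le1+t^2s^2$. With Lemma 4.2, this bounds the norms of the four blocks of $K_t$ by the entries of

$$\begin{pmatrix}1+t^2s^2&2|t|s\\2|t|s&(1+\rho)/2\end{pmatrix}.$$

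The norm of this matrix is at most $1+t^2s^2+8t^2s^2/(1-\rho)$. Therefore

$$\mathrm E_C\exp\Big(t\sum_{k\le n}\eta_k\Big)=\mu_C(K_t^n1)\le\exp(cnt^2s^2).$$

Write $W_n(\eta):=n^{-1/2}\sum_{k\le n}(\eta_k-\mathrm E_C\eta_1)$. Consider $N$ functionals, not necessarily centred, each bounded by $b$ and with second moment at most $s^2$. Jensen's inequality and optimization in $t$ give

$$\mathrm E_C\max_{i\le N}|W_n(\eta^{(i)})|\le c\Big\{s\sqrt{\log2N}+\frac{b\log2N}{\sqrt n}\Big\}.\tag{6.3}$$

*Step 2: chaining.* We follow Ossiander's method of adaptive truncation. By successive refinement, the entropy condition provides nested partitions of $\mathcal F$ with the following properties. The $j$th partition has $M_j$ cells, each contained in a bracket of size $2^{-j}$, and

$$\sum_j2^{-j}w_j<\infty,\qquad\text{where }w_j:=\sqrt{\log2M_{j+1}}.$$

Choose one element in each cell, and let $f_j$ be the one chosen in the level-$j$ cell of $f$. Let $[f_i^-,f_i^+]$ be the bracket attached to the level-$i$ cell of $f$. Define the cycle functional

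$$\Delta_jf:=\min_{i\le j}\xi(f_i^+-f_i^-).$$

It decreases in $j$ and bounds the oscillation of $\xi$ on the level-$j$ cell. By (6.1), its second moment is at most $4^{-j}$.

Fix $m$ and put $a_j:=\sqrt n\,2^{-j}/w_j$. For each cycle, let $J$ be the first $j\ge m$ with $\Delta_jf>a_j$, or infinity if there is none. Since $a_j\to0$,

$$\xi(f-f_m)=\sum_{j\ge m}\xi(f_{j+1}-f_j)\mathbb I_{\{J>j\}}+\sum_{j\ge m}\xi(f-f_j)\mathbb I_{\{J=j\}}.$$

As $f$ varies, the $j$th term of the first sum ranges over at most $M_{j+1}$ functionals. They are bounded by $a_j$ and have second moments at most $4^{-j}$. By (6.3), the expected maximum of $|W_n|$ over them is at most $c2^{-j}w_j$.

The $j$th term of the second sum is bounded in absolute value by $B_jf:=\Delta_jf\,\mathbb I_{\{J=j\}}$. Its contribution to $|W_n|$ is thus at most

$$|W_n(B_jf)|+2\sqrt n\,\mathrm E_CB_jf,\qquad\text{and}\qquad\sqrt n\,\mathrm E_CB_jf\le\sqrt n\,4^{-j}/a_j=2^{-j}w_j.$$

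For $j>m$, there are at most $M_j$ functionals $B_jf$, each bounded by $a_{j-1}$. So (6.3) gives

$$\mathrm E_C\max_f|W_n(B_jf)|\le c2^{-j}w_{j-1}.$$

For $j=m$, their number is fixed, and square integrability gives

$$\mathrm E_C|W_n(B_mf)|\le2\sqrt n\,\mathrm E_C\{\Delta_mf;\ \Delta_mf>a_m\}\to0\qquad(n\to\infty).$$

Summing these bounds, we obtain

$$\limsup_{n\to\infty}\mathrm E_C^*\sup_{f\in\mathcal F}|W_n(\xi(f-f_m))|\le c\sum_{j\ge m}2^{-j}w_j.\tag{6.4}$$

The right-hand side tends to $0$ as $m\to\infty$. The majorants used above involve only countably many cycle functionals. By the transfer property, the corresponding supremum over cycles $2,\dots,n+1$ tends to $0$ in outer $\mathrm P$-probability, as $n\to\infty$ and then $m\to\infty$.

*Step 3: return to continuous time.* Take $n=\lfloor\mu(C)T\rfloor$. By (4.5) and Lemma 4.2, $r_n$ has variance $O(n)$ under $\mathrm P_C$. Hence $r_{n+1}-T=O_{\mathrm P}(\sqrt T)$ by the transfer property.

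The class $\mathcal F$ is uniformly bounded and has finite bracketing numbers in $L^1(\mu)$. The ergodic theorem, applied to the ends of the brackets, gives

$$\sup_{f\in\mathcal F}\ \sup_{t\le a}|S_t(f)|=o(a)\qquad\text{almost surely, as }a\to\infty.$$

By stationarity it follows that, for every fixed $M$,

$$\sup_{f\in\mathcal F}\ \sup_{|t-T|\le M\sqrt T}|S_t(f)-S_T(f)|=o_{\mathrm P^*}(\sqrt T).$$

The first cycle contributes at most $r_1\sup_{\mathcal F}\|f\|_\infty$. Consequently

$$\sup_{f\in\mathcal F}\Big|S_T(f)-\sum_{k=2}^{n+1}\xi_k(f)\Big|=o_{\mathrm P^*}(\sqrt T).$$

By (4.2), $\mathrm E_C\xi_1(f)=0$ for $f\in\mathcal F$. Step 2 therefore gives (6.2) for the $m$th partition, once $m$ is large enough. □
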